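# Optimal Numerical Integration over Arbitrary Function Classes via Posterior Variance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integration of an expensive function against a distribution known through $n$ i.i.d. samples, and ask how many evaluations are needed to keep the Monte-Carlo rate $n^{-1/2}$. We assume only that the integrand lies in a bounded class over which empirical means converge uniformly at this rate under the target distribution. This covers every bounded Donsker class. Our main result is that $O(\sqrt n\log n)$ adaptively chosen evaluations always suffice. The required number is $n^{2/3}$ if the nodes are fixed before any value is seen, and $n/\log n$ for randomized quadrature rules. All three orders are optimal, logarithms included. We then characterize, for every bounded class, the optimal randomized error on the least favorable dataset. It is governed by a median leave-one-out variance, which is a nonlinear counterpart of a leverage score. In that setting, control variates attain every attainable polynomial rate, and on convex symmetric classes adaptivity improves the exponent by at most $1/4$, which is sharp.

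## 1 Introduction

In many integration problems, drawing points is cheap, while each evaluation of the integrand requires a simulation or an experiment. One would then like the accuracy of a large sample at the price of few evaluations.

Let $\rho$ be a probability measure on a space $\mathcal X$, and let $\mathcal F$ be a known class of real functions on $\mathcal X$. Given a dataset $X=(X_1,\dots,X_n)$ drawn i.i.d. from $\rho$, write
$$
\mathrm I(f)=\int f\,d\rho,\qquad \hat{\mathrm I}_n(f)=\frac1n\sum_{i=1}^n f(X_i).
$$

**Methods based on empirical data.** A *method* $A$ with budget $m$ receives $X$ and a random seed. It evaluates an unknown $f\in\mathcal F$ at no more than $m$ data points, called nodes, and returns a number $A(f)$. We distinguish three nested types.

- *Adaptive* (ad): each node may depend on the values already observed.
- *Non-adaptive* (non): the nodes depend only on $X$ and the seed.
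- *Linear* (lin): the method is non-adaptive and returns a weighted sum of the values, with weights independent of $f$. These are the randomized quadrature rules.

We use the standard error criterion for randomized methods,
$$
\mathrm{err}(A)=\sup_{f\in\mathcal F}\big(\mathbf E\,|A(f)-\mathrm I(f)|^2\big)^{1/2}.\tag{1}
$$

**Objective.** For each type, we seek the smallest budget for which (1) is of order $n^{-1/2}$.

### 1.1 Integration Beyond Reproducing Kernel Hilbert Spaces

Chatalic, Schreuder, De Vito and Rosasco (2023) studied this question for the unit ball of a reproducing kernel Hilbert space (RKHS). When the covariance eigenvalues decay as $i^{-1/\gamma}$, they show that about $n^\gamma$ nodes, drawn according to leverage scores, are enough. Their guarantee holds for all integrands simultaneously. This is more than is needed to integrate one expensive function, and it gives no saving when $\gamma=1$. It also relies on the Hilbert structure.

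We keep a single property of their setting: $\hat{\mathrm I}_n$ converges to $\mathrm I$ at the rate $n^{-1/2}$, uniformly over $\mathcal F$.

**Example 1.1 (Donsker classes).** Every uniformly bounded $\rho$-Donsker class has this property (van der Vaart and Wellner, 1996, Section 2.3). Examples include RKHS balls with a bounded kernel, VC classes of sets, and their convex hulls, such as shallow threshold networks with bounded total output weight.

### 1.2 Summary of Contributions

- We determine the budget required under this one assumption. It is of order $\sqrt n\log n$ for adaptive methods, $n^{2/3}$ for non-adaptive methods, and $n/\log n$ for linear methods.
- For an arbitrary bounded class, we bound the optimal adaptive and non-adaptive errors from both sides by leave-one-out variances. These bounds concern the worst case over datasets, and they match up to constants under polynomial decay.
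- In that setting, we show that integration at the rate $m^{-1/2-\beta}$ is equivalent to approximation at the rate $m^{-\beta}$. We also determine the largest possible gain from adaptivity on convex symmetric classes.

**Layout.** Section 2 describes the algorithm. Section 3 presents the main results and earlier work. Section 4 gives the precise bounds and the central arguments. The remaining proofs are in the appendix.

## 2 An Algorithm Based on Posterior Variances

A *prior* is a finitely supported distribution $\pi$ on $\mathcal F$. We describe the algorithm for a given prior. Lemma 4.1 will remove the prior, so none of our guarantees assumes a random integrand. For a random variable $Z$ with finitely many values, set
$$
\operatorname{med}Z=\max\{t:\mathbf P(Z\ge t)\ge1/2\}.
$$
Thus $\operatorname{med}Z\le t$ if and only if $\mathbf P(Z>t)<1/2$.

**Definition 2.1 (Leave-one-out variances).** For points $z_1,\dots,z_k\in\mathcal X$ and $f\sim\pi$, let
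$$
V_i=\operatorname{Var}\big(f(z_i)\mid f(z_l),\ l\ne i\big).
$$
Let $\iota$ be uniform on $[k]$ and independent of $f$. Define
$$
v_k^{\rm ad}=\sup_{z,\pi}\ \operatorname{med}V_\iota,\qquad v_k^{\rm non}=\sup_{z,\pi}\ \operatorname{med}\mathbf E[V_\iota\mid\iota].
$$

For $k=1$ both equal the largest possible variance of a function value, denoted $v_1$.

**Remark 2.2 (Leverage scores).** Let $K_n$ be a kernel matrix with ridge leverage scores $\ell_\lambda(i)$. A Gaussian vector with covariance $K_n+\lambda nI$ has leave-one-out variances $\lambda n/(1-\ell_\lambda(i))$. These do not depend on the observed values. For non-Gaussian priors they do, which is why Definition 2.1 contains two quantities.

### 2.1 Choice of the Nodes

Fix batch sizes $k_0,\dots,k_{J-1}\ge1$ and start from the active set $U_0=[n]$. Round $j$ is skipped if $U_j$ is empty. Otherwise it proceeds as follows.

1. Draw $k_j-1$ indices uniformly with replacement from $U_j$, and evaluate $f$ there.
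2. Give each $i\in U_j$ the score $s_j(i)$, the posterior variance of $f(X_i)$ given all observations so far.
3. Let $\theta_j$ be the median of $s_j(\iota)$, with $\iota$ uniform on $U_j$, under its conditional law at the *start* of the round. Thus $\theta_j$ is known before step 1.
4. Retire the set $T_j=\{i\in U_j:s_j(i)\le\theta_j\}$. For $i\in T_j$, store the posterior mean $g_i$ of $f(X_i)$. Set $U_{j+1}=U_j\setminus T_j$.

The indices left in $U_J$ receive their final posterior means $g_i$.

**Non-adaptive version.** In round $j$, condition only on the values at the nodes of that round, and let $s_j(i)$ be the *prior expectation* of the conditional variance. On $U_J$, use prior means. The nodes are then independent of $f$.

### 2.2 Choice of the Estimator

After the last round, draw $k_j$ fresh uniform indices $i_{j,1},\dots,i_{j,k_j}$ from each nonempty $T_j$, and return
$$
A(f)=\frac1n\sum_{i=1}^ng_i+\sum_{j<J}\frac{|T_j|}{n\,k_j}\sum_{l=1}^{k_j}\big(f(X_{i_{j,l}})-g_{i_{j,l}}\big).\tag{2}
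$$

**Complexity.** At most $2\sum_jk_j$ evaluations are used. Given $m$ and a parameter $\alpha>0$, we take
$$
k_j=\lfloor c_\alpha m\,2^{-j/(2\alpha)}\rfloor,\qquad c_\alpha=\tfrac12\big(1-2^{-1/(2\alpha)}\big),
$$
and let $J$ be the first index at which this vanishes. The budget is then at most $m$, there are $O_\alpha(\log m)$ rounds, and
$$
(m/k_j)^\alpha\le C_\alpha2^{j/2}\quad(j<J),\qquad m^\alpha\le C_\alpha2^{J/2}.\tag{3}
$$
We count evaluations only. The other computations need not be efficient.

## 3 Main Results

### 3.1 Assumptions

The first assumption holds throughout.

**Assumption 3.1 (Bounded class).** The functions in $\mathcal F$ are measurable and take values in $[-1,1]$. The class has a countable subset that is dense for pointwise convergence.

**Assumption 3.2 (Monte-Carlo rate).** There is $\Gamma\ge1$ such that, for every $k\ge1$,
$$
\mathbf E\sup_{f\in\mathcal F}|\hat{\mathrm I}_k(f)-\mathrm I(f)|\le\Gamma/\sqrt k.
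$$

Assumption 3.2 concerns the target distribution alone. It need not hold for any other distribution.

### 3.2 Main Rates

Let $M^*(n)$ be the smallest $m$ such that every pair $(\mathcal F,\rho)$ satisfying these assumptions with $\Gamma=1$ admits a method of type $*$ with budget $m$ and error at most $2/\sqrt n$.

**Theorem 3.3 (Main result).** As $n\to\infty$,
$$
M^{\rm ad}(n)\asymp\sqrt n\,\log n,\qquad M^{\rm non}(n)\asymp n^{2/3},\qquad M^{\rm lin}(n)\asymp\frac n{\log n}.
$$
The upper bounds are attained without knowledge of $\rho$. The lower bounds hold for convex symmetric classes, even if $\rho$ is known.

Our second result treats each class separately. Define
$$
\mathcal E_m^*=\sup_X\ \inf_A\ \sup_{f\in\mathcal F}\big(\mathbf E\,|A(f)-\hat{\mathrm I}_n(f)|^2\big)^{1/2}.
$$
Here $X$ ranges over deterministic datasets of all sizes, with repetitions allowed, and $A$ ranges over methods of type $*$ with budget $m$.

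**Theorem 3.4 (Arbitrary classes, simplified).** Let $*\in\{\mathrm{ad},\mathrm{non}\}$. If $v_k^*\asymp k^{-a}(\log k)^b$ for some $a\ge0$ and $b\in\mathbb R$, then
$$
\mathcal E_m^*\asymp\sqrt{v_m^*/m}.
$$

Theorem 3.3 follows from Theorems 4.4 and 4.5, and Theorem 3.4 from Theorem 4.6.

### 3.3 Related Work

| Approach | Assumption | Budget for error $n^{-1/2}$ |
|---|---|---|
| Leverage scores (Chatalic et al., 2023), all $f$ at once | RKHS, decay $i^{-1/\gamma}$ | $n^\gamma$, up to logarithms |
| Linear control variate (Krieg, 2019) | Same, with $\rho$ known | $n^{\gamma/(1+\gamma)}$ |
| Interpolant as control variate, using Srebro et al. (2010) | Monte-Carlo rate uniformly over *all* distributions | $\sqrt n\,\mathrm{polylog}\,n$ |
| This work, linear | Assumption 3.2 | $\Theta(n/\log n)$ |
| This work, non-adaptive | Assumption 3.2 | $\Theta(n^{2/3})$ |
| This work, adaptive | Assumption 3.2 | $\Theta(\sqrt n\log n)$ |

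**Kernel quadrature.** Bach (2017) used leverage scores for integration. Recent work gives positive rules with optimal spectral error bounds (Neumayer, Schäfer and Ullrich, 2026) and fast rates for greedy rules (Karvonen and Santin, 2026). These results concern Hilbert spaces and bound the error for all integrands at once.

**Control variates.** Subtracting an approximation and applying Monte-Carlo to the remainder goes back at least to Bakhvalov (1959), as do lower bounds by random signs and hidden bumps; see Novak (1988). Oates, Girolami and Chopin (2017) and Krieg (2019) develop this approach in Hilbert spaces. Zrnic and Candès (2024) combine it with sampling guided by uncertainty.

The closest general guarantee we know comes from inserting the optimistic rates of Srebro, Sridharan and Tewari (2010) into this scheme. It requires a complexity bound over all samples. Theorem 4.5 shows that under Assumption 3.2 alone, no non-adaptive method achieves a comparable rate.

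**Adaptivity.** Heinrich (2024) showed that adaptivity can gain a factor $m^{1/4}$, up to logarithms, for mean computation in mixed-norm sequence spaces. Our block examples are of his type. Theorem 4.8 supplies the converse bound for all convex symmetric classes, in the worst case over datasets. Krieg, Novak and Ullrich (2024) bound the gain when arbitrary linear measurements are allowed.

**Learning theory.** Sums of leave-one-out variances appear in the packing bound of Haussler (1995). Sampling from a shrinking region of uncertainty is a classical device in active learning (Cohn, Atlas and Ladner, 1994; Hanneke and Yang, 2015). We use both ideas. The main additional ingredients are Lemma 4.3 and the random reweighting argument of Appendix B.3.

## 4 Theoretical Analysis

The letters $c,C$ denote positive absolute constants, and $C_\alpha$ a constant depending only on $\alpha$.

### 4.1 Reduction to Priors

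For a fixed dataset, we do not require methods to be measurable in the observed values, since each $f$ produces only finitely many transcripts. The methods of Theorem 4.4 will be measurable in both the data and the values.

**Lemma 4.1.** Fix $X$, $m$ and $*\in\{\mathrm{ad},\mathrm{non}\}$. Suppose that, for every prior, some method of type $*$ estimates $\hat{\mathrm I}_n(f)$ with mean squared error at most $r$ on average over the prior. Then one method of type $*$ has mean squared error at most $r$ for every $f\in\mathcal F$.

The same holds for estimating $(f(X_i))_i$ by a vector $g$, with loss $\frac1n\sum_i(f(X_i)-g_i)^2$.

*Proof.* Given the transcript of nodes and values, the law of the seed does not depend on $f$. We may therefore replace the output by its conditional mean and clip it to $[-1,1]$, without increasing any risk.

A method is then specified by a distribution on $[n]$ for each partial transcript, and an output for each complete transcript. In the non-adaptive case, the distributions depend only on the previous nodes. These specifications form a product of compact spaces. The risk at a fixed $f$ is a polynomial in finitely many coordinates, so it is continuous.

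On a finite subclass, the risk vectors of all methods form a convex set, because methods can be mixed through the seed. The minimax theorem gives, for each $\eta>0$, a method with risk at most $r+\eta$ on that subclass. The finite intersection property concludes. ∎

**Lemma 4.2 (Error decomposition).** Fix $X$, let $f\sim\pi$, and put $\tau_j=|U_j|/n$. For both versions of the algorithm,
$$
\mathbf E\tau_j\le2^{-j},\qquad\theta_j\le v^*_{k_j},
$$
and
$$
\mathbf E|A(f)-\hat{\mathrm I}_n(f)|^2\le\sum_{j<J}\frac{\mathbf E[\tau_j^2\theta_j]}{k_j}+2^{-J}v_1.\tag{4}
$$

*Proof.* By the definition of $\theta_j$, the conditional expectation of $\tau_{j+1}$ at the start of round $j$ is at most $\tau_j/2$.

The $k_j-1$ nodes of the round and the test index $\iota$ are exchangeable. Hence $s_j(\iota)$ is distributed as a mixture, over tuples $z$, of the variables in Definition 2.1. The prior involved is the current posterior in the adaptive case, and $\pi$ otherwise. It follows that $s_j(\iota)>v^*_{k_j}$ with probability below $1/2$, so $\theta_j\le v^*_{k_j}$.

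Given $f$ and all the rounds, the sampling errors in (2) are independent and centered. The $j$-th has variance at most
$$
\frac{\tau_j^2}{k_j}\cdot\frac1{|T_j|}\sum_{i\in T_j}(f(X_i)-g_i)^2.
$$
Condition on the transcript at the end of round $j$, or only on its nodes in the non-adaptive case. Each square then has expectation $s_j(i)\le\theta_j$. Finally, by Cauchy–Schwarz, the uncorrected set $U_J$ contributes at most $v_1\mathbf E\tau_J^2\le2^{-J}v_1$. ∎

### 4.2 Rates Under the Monte-Carlo Assumption

For nonempty $U\subseteq[n]$, let $Z_1,Z_2,\dots$ be data points with i.i.d. uniform indices in $U$. With independent random signs $\epsilon_i$, set
$$
R_b(U)=\mathbf E\sup_{f\in\mathcal F}\Big|\sum_{i\le b}\epsilon_if(Z_i)\Big|,\qquad R_b=R_b([n]).
$$
By Jensen's inequality, $R_b(U)$ is nondecreasing in $b$. By averaging over subsamples, $R_b(U)/b$ is nonincreasing.

The next lemma is the central estimate. It bounds the mean posterior *standard deviation*, which is enough to control the median variance. The mean variance can be polynomially larger, and this is what separates adaptive from non-adaptive methods.

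**Lemma 4.3.** Let $f\sim\pi$ be independent of $Z_1,\dots,Z_k$. Let $W_i$ be the conditional variance of $f(Z_i)$ given the points and the values $f(Z_1),\dots,f(Z_{i-1})$. Then
$$
\mathbf E\sqrt{W_k}\le\frac1{\sqrt k}\Big(2+3\sum_b\frac{R_b(U)}{\sqrt b}\Big),
$$
where $b$ runs over the powers of two with $1\le b\le k/2$.

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. By the law of total variance and Jensen's inequality, $\mathbf E\sqrt{W_k}\le\mathbf E\sqrt{W_i}$ for $i\le k$. It therefore suffices to bound the average over $i$.

Generate the values sequentially as $f(Z_i)=Q_i(\omega_i)$. Here $Q_i$ is the conditional quantile function given the points and the earlier values. The $\omega_i$ are i.i.d. uniform on $(0,1)$ and independent of the points. The resulting vector has the correct law, so it is almost surely the vector of values of a member of $\mathcal F$.

The function $\Delta_i(u)=Q_i(1-u)-Q_i(u)$ is nonincreasing on $(0,1/2]$ and takes values in $[0,2]$. Moreover,
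$$
W_i\le\int_0^1\big(Q_i(u)-Q_i(\tfrac12)\big)^2du\le\int_0^{1/2}\Delta_i(u)^2\,du.
$$
Cover $(0,1/2]$ by $(0,1/k]$ and the intervals $[b/k,2b/k]$. This gives
$$
\sqrt{W_i}\le\frac2{\sqrt k}+\sum_b\sqrt{b/k}\;\Delta_i(b/k).\tag{5}
$$

Fix $b$, put $p=b/k$, and let $\xi_i=\mathbf 1\{\omega_i>1-p\}-\mathbf 1\{\omega_i<p\}$. Given the points and $\omega_1,\dots,\omega_{i-1}$, the expectation of $\xi_if(Z_i)$ is $\int_0^p\Delta_i\ge p\,\Delta_i(p)$.

The $\xi_i$ are independent of the points. The number $B$ of nonzero $\xi_i$ has mean $2b$, and their signs are uniform. Hence
$$
p\sum_i\mathbf E\Delta_i(p)\le\mathbf E\sup_{h\in\mathcal F}\sum_i\xi_ih(Z_i)\le\mathbf ER_B(U)\le R_b(U)\,\mathbf E\Big[1+\frac Bb\Big]=3R_b(U).
$$
Thus $\frac1k\sum_i\mathbf E\Delta_i(b/k)\le3R_b(U)/b$. Substituting in (5) proves the lemma. ∎

Define
$$
\varepsilon_{\rm ad}(m)=\frac{\log m}m,\qquad\varepsilon_{\rm non}(m)=m^{-3/4},\qquad\varepsilon_{\rm lin}(m)=\frac1{\sqrt{m\log m}}.
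$$

**Theorem 4.4 (Upper bounds).** For every $\mathcal F$, $n\ge1$, $m\ge2$ and each type $*$, there is a method with budget $m$ such that
$$
\mathrm{err}(A)\le n^{-1/2}+C\,\Gamma\,\varepsilon_*(m)
$$
for every $\rho$ and $\Gamma$ satisfying Assumption 3.2.

**Theorem 4.5 (Lower bounds).** For every $m\ge2$ and each type $*$, there is a convex symmetric class on a finite set with the following properties. It satisfies Assumption 3.2 with $\Gamma=1$ for the uniform distribution. Every method of type $*$ with budget $m$ has
$$
\mathrm{err}(A)\ge c\,\varepsilon_*(m).
$$
This holds for all $n$, even if nodes may be chosen anywhere in the domain.

### 4.3 Rates for an Arbitrary Class

We now drop Assumption 3.2.

**Theorem 4.6.** For $*\in\{\mathrm{ad},\mathrm{non}\}$, $m\ge1$ and $\alpha>0$,
$$
2^{-14}\sup_{k\ge1000m}\frac{v_k^*}k\ \le\ (\mathcal E_m^*)^2\ \le\ C_\alpha\max_{k\le m}\Big(\frac km\Big)^{\alpha}\frac{v_k^*}k.
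$$
Moreover, $(\mathcal E^*_{2kJ})^2\le2v_k^*/k+2^{-J}$ for all integers $k,J\ge1$.

In particular, for $\beta>0$, we have $\mathcal E_m^*=O(m^{-\beta})$ if and only if $v_k^*=O(k^{1-2\beta})$. With no decay assumption, the theorem determines the budget for accuracy $\varepsilon$ up to a factor $O(\log(1/\varepsilon))$ and a constant change in $\varepsilon$.

Let $\mathcal A_m^*$ be defined like $\mathcal E_m^*$, but for approximating $f$ on the dataset with the loss of Lemma 4.1. Control variates give the classical inequality $\mathcal E^*_{2m}\le\mathcal A_m^*/\sqrt m$. At the level of rates, it can always be reversed.

**Corollary 4.7.** For $\beta>0$, $\mathcal E_m^*=O(m^{-1/2-\beta})$ if and only if $\mathcal A_m^*=O(m^{-\beta})$.

### 4.4 Faster Rates Through Adaptivity

**Theorem 4.8.** If $\mathcal F$ is convex and symmetric, then
$$
v_N^{\rm non}\le68\sqrt k\;v_k^{\rm ad}\qquad\text{whenever }N\ge4k.
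$$
Consequently, $\mathcal E_m^{\rm ad}=O(m^{-\beta})$ implies $\mathcal E_m^{\rm non}=O(m^{-\beta+1/4})$.

The exponent is sharp: there is a convex symmetric class with $\mathcal E_m^{\rm ad}=O(m^{-2})$ and $\mathcal E_m^{\rm non}\ge c\,m^{-7/4}$.

## 5 Conclusion

Whenever empirical means converge at the Monte-Carlo rate uniformly over a bounded class, about $\sqrt n\log n$ evaluations retain the accuracy of $n$ samples. In general, this saving requires both a nonlinear estimator and adaptive nodes.

Our adaptive methods come from a minimax argument, and we do not know how to implement them efficiently for general classes. The hard instances of Theorem 4.5 depend on $m$. Theorems 4.6 and 4.8 concern the least favorable dataset, and do not determine the error for each individual distribution.

## Structure of the Appendix

Appendix A states the standard tools we use. Appendix B proves the results of Section 4 in order.

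## A Auxiliary Results

Facts (F1)–(F5) can be found in Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

**(F1) Symmetrization.** For a class bounded by $1$,
$$
\tfrac k2\,\mathbf E\sup_f|\hat{\mathrm I}_k(f)-\mathrm I(f)|\le\mathbf E\sup_f\Big|\sum_{i\le k}\epsilon_if(X_i)\Big|\le2k\,\mathbf E\sup_f|\hat{\mathrm I}_k(f)-\mathrm I(f)|+\sqrt k.
$$
The first inequality holds for any bounded class. It also holds for one-sided deviations, without absolute values.

**(F2) Contraction.** For a bounded set $T\subset\mathbb R^k$ and $1$-Lipschitz maps $\varphi_i$,
$$
\mathbf E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le\mathbf E\sup_{t\in T}\sum_i\epsilon_it_i.
$$

**(F3) Efron–Stein.** If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$-th, then $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_i)^2$.

**(F4) Sudakov.** For $M\ge2$, a bounded set $T\subset\mathbb R^n$ can be covered by $M$ Euclidean balls of radius $C\,\mathbf E\sup_{t\in T}|\langle\xi,t\rangle|/\sqrt{\log M}$, where $\xi$ is standard Gaussian.

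**(F5) Finite classes.** For $N$ vectors $t\in[-1,1]^k$, $\mathbf E\max_t|\sum_i\epsilon_it_i|\le\sqrt{2k\log(2N)}$.

**(F6) Sauer–Shelah** (Sauer, 1972). A family of binary vectors of length $t$ that shatters no set of more than $t/4$ coordinates has at most $\sum_{j\le t/4}\binom tj\le2^{5t/6}$ members.

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.4

We first transfer Assumption 3.2 to the dataset and its subsets. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let
$$
w=n^{-1/2}\,\mathbf E_\xi\sup_f\Big|\sum_i\xi_if(X_i)\Big|,
$$
with $\xi$ standard Gaussian.

**Lemma B.1.** Under Assumption 3.2, $\|R_b\|_2\le16\Gamma\sqrt b$ for all $b$, and $\|w\|_2\le C\Gamma$.

*Proof.* We use the classical multiplier argument (van der Vaart and Wellner, 1996, Section 2.9). By (F1) and (F3), the variable $\sup_f|\sum_{i\le k}\epsilon_if(X_i)|$ has mean at most $3\Gamma\sqrt k$ and variance at most $k$. Its $L^2$ norm is thus at most $4\Gamma\sqrt k$.

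Let $\xi\in\mathbb R^n$ be independent of $X$, with identically distributed coordinates and a law invariant under coordinate sign changes. Write $\xi_i=\epsilon_i\int_0^\infty\mathbf 1\{|\xi_i|>t\}\,dt$. The Minkowski and Jensen inequalities give
$$
\Big\|\mathbf E_\xi\sup_f\Big|\sum_i\xi_if(X_i)\Big|\Big\|_2\le4\Gamma\sqrt n\int_0^\infty\sqrt{\mathbf P(|\xi_1|>t)}\,dt.
$$
Taking $\xi$ Gaussian bounds $w$.

For $R_b$, let $\xi_i$ be the sum of the signs of the draws that land on index $i$. With $s=b/n$, we have $\mathbf E\xi_1^4\le s+3s^2$. If $s\le1$, then since $\xi_1$ is an integer, the integral is at most $2\sqrt s\sum_{t\ge1}t^{-2}\le4\sqrt s$. If $s\ge1$, it is at most $\int_0^\infty\min(1,2s/t^2)\,dt\le4\sqrt s$. ∎

**Lemma B.2.** If $|U|=\tau n$, then $\tau R_b(U)\le(\tau+1/D)R_{Db}$ for all integers $b,D\ge1$.

*Proof.* Let $B$ be the number of draws falling in $U$ among $Db$ uniform draws from $[n]$. Averaging out the signs of the other draws gives
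$$
R_{Db}\ge\mathbf ER_B(U)\ge R_b(U)\,\mathbf E\min(B,b)/b.
$$
Split the draws into $b$ groups of size $D$, and count the groups that meet $U$. This shows that
$$
\mathbf E\min(B,b)/b\ge1-(1-\tau)^D\ge\frac{D\tau}{1+D\tau}.\qquad∎
$$

Since $\|\hat{\mathrm I}_n(f)-\mathrm I(f)\|_2\le n^{-1/2}$, it suffices to estimate $\hat{\mathrm I}_n(f)$. We bound the risk for fixed $X$ and then average over $X$.

**Adaptive methods.** Use the algorithm with $\alpha=4$. Put
$$
D_j=\lceil2^{j/2}\rceil,\qquad H_j=2+3\sum_b\frac{R_{D_jb}}{\sqrt b},
$$
where $b$ runs over the powers of two up to $k_j/2$.

Apply Lemma 4.3 to $U_j$ and to the posterior at the start of round $j$. Markov's inequality and Lemma B.2 give
$$
\tau_j\sqrt{\theta_j}\le\frac2{\sqrt{k_j}}\,(\tau_j+1/D_j)\,H_j.
$$
By Lemma 4.2, $\mathbf E(\tau_j+1/D_j)^2\le4\cdot2^{-j}$. Hence (4) bounds the average risk by
$$
16\sum_{j<J}2^{-j}\frac{H_j^2}{k_j^2}+2^{-J}.\tag{6}
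$$
This does not depend on the prior. By Lemma 4.1, one method has risk at most (6) for every $f$.

Lemma B.1 gives $\mathbf EH_j^2\le C\Gamma^22^{j/2}\log^2m$. By (3), $k_j^{-2}\le C2^{j/4}m^{-2}$ and $2^{-J}\le Cm^{-8}$. The expectation of (6) is therefore at most
$$
C\,\Gamma^2\,\frac{\log^2m}{m^2}\sum_{j\ge0}2^{-j/4}.
$$

For the other two types, let $k=\lfloor m/2\rfloor$. We build an approximation $g$ from $k$ uniform nodes. We then return $\hat{\mathrm I}_n(g)$ plus the mean of $f-g$ at $k$ fresh uniform nodes. The risk is at most $\mathbf E\,\hat{\mathrm I}_n((f-g)^2)/k$.

**Non-adaptive methods.** Let $g\in\mathcal F$ agree with $f$ at the first $k$ nodes. The mean of $|f-g|$ on those nodes is zero. Applying (F1) and (F2) to $\{|f-h|:h\in\mathcal F\}$ gives $\mathbf E\,\hat{\mathrm I}_n(|f-g|)\le2R_k/k$. Since $|f-g|\le2$, the risk is at most $4R_k/k^2$. Its expectation is at most $C\Gamma m^{-3/2}$.

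**Linear methods.** Let $M=\lceil\sqrt m\rceil$. By (F4), some subspace of dimension at most $M$ approximates every $f$ within $Cw/\sqrt{\log M}$ in the empirical $L^2$ norm. Take an orthonormal basis $(\phi_a)$ of this subspace. Form $g$ by estimating each coefficient $\hat{\mathrm I}_n(f\phi_a)$ by its mean over the first $k$ nodes.

The variances of these estimates sum to at most $\hat{\mathrm I}_n(f^2\sum_a\phi_a^2)/k\le M/k$. The method is linear, and its risk is at most
$$
\frac1k\Big(\frac{Cw^2}{\log M}+\frac Mk\Big).
$$
The expectation of this is at most $C\Gamma^2/(m\log m)$.

**Measurability.** Fix a small $\eta$ with $1/\eta$ an integer. Replace the vectors $(f(X_i))_i$ by the set of vectors in $(\eta\mathbb Z\cap[-1,1])^n$ at sup-distance less than $\eta$ from one of them. There are finitely many possible sets, and by Assumption 3.1 the set depends measurably on $X$.

Choose one method as above for each possible set. In the two nonlinear cases, round the observed values to the grid. In the linear case, use the set only to choose the subspace. The target changes by at most $\eta$, each of the finitely many $R_b$ involved by at most $\eta b$, and $w$ by at most $\eta\sqrt n$. For $\eta$ small enough in terms of $m$ and $n$, these changes are absorbed in the constants. ∎

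### B.2 Proof of Theorem 4.5

The data are independent of $f$, so we treat them as part of the seed. For $k$ uniform samples and a point $x$, write
$$
S_x=\sum_{i\le k:\,X_i=x}\epsilon_i,\qquad r_k=\mathbf E\sup_f\Big|\sum_xS_xf(x)\Big|.
$$
By (F1), it suffices to obtain $r_k\le C\sqrt k$ for all $k$, and then divide the class by a constant.

**Linear methods.** Let $N\in[2m,4m)$ be a power of two. Let $\mathcal F$ be the convex symmetric hull of the rows $h$ of an $N\times N$ Hadamard matrix, scaled by $1/\sqrt{\log(2N)}$. By (F5), $r_k\le\sqrt{2k}$.

For any weight vector $a$ with at most $m$ nonzero entries,
$$
\frac1N\sum_h\langle h,\rho-a\rangle^2=\sum_x\Big(\frac1N-a_x\Big)^2\ge\frac1{2N}.
$$
Averaging over the seed shows that some scaled row has risk at least $1/(2N\log(2N))$.

**Non-adaptive methods.** Take $d$ blocks of $d$ points each, with $2m\le d^2\le8m$. Let
$$
\mathcal F=\Big\{f:\sum_{\text{blocks }B}\ \max_{x\in B}|f(x)|\le1\Big\}.
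$$
Then $r_k=\mathbf E\max_BY_B$, where $Y_B=\sum_{x\in B}|S_x|$. We have $\mathbf EY_B\le d\sqrt{k/d^2}=\sqrt k$, and (F3) gives $\operatorname{Var}Y_B\le k/d$. Hence
$$
r_k\le\sqrt k+\Big(\sum_B\operatorname{Var}Y_B\Big)^{1/2}\le2\sqrt k.
$$

Let $f$ consist of independent signs on a uniformly chosen block, and vanish elsewhere. The nodes are independent of this block, so on average at least $d/2$ of its signs are unobserved. The average risk is therefore at least
$$
\frac{d/2}{d^4}=\frac1{2d^3}.\tag{7}
$$

**Adaptive methods.** Let $L$ be the least integer with $L4^L\ge8m$, and put $N=4^L$. Then $L\ge c\log m$ and $LN\le64m$.

The domain consists of $L$ groups of $N$ points, indexed by $s\in\{2^{L+1},\dots,2^{2L}\}$. Group $s$ is divided into $s$ cells $B$ of size $N/s$. Put $\delta_B=\sqrt{L/s}\le1$, so that $\delta_B^2=L|B|/N$. Let
$$
\mathcal F=\Big\{f:\sum_{x\in B}|f(x)|\le\delta_B\text{ for every cell }B\Big\}.
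$$

Set $t=k/(LN)$ and $y=k/L$. Since $\mathbf E|S_x|\le t$ and $\mathbf ES_x^4\le t+3t^2$, a cell of group $s$ satisfies
$$
\mathbf E\max_{x\in B}|S_x|\le\min\big\{y/s,\,(y/s)^{1/4}\big\}+(3N/s)^{1/4}\sqrt t.
$$
Multiplying by $s\delta_B=\sqrt{Ls}$ and summing the geometric series gives
$$
r_k\le\sqrt k\sum_s\Big[\min\big\{(y/s)^{1/2},(s/y)^{1/4}\big\}+(3s/N)^{1/4}\Big]\le20\sqrt k.
$$

For the prior, place one spike $\pm\delta_B$ in each cell, with independent uniform locations and signs. Let $m_B$ be the number of distinct nodes in $B$.

Given the seed and the other cells, the sequence of nodes in $B$ is fixed until the spike is hit. Its first $\lfloor|B|/2\rfloor$ points contain the spike with probability at most $1/2$. The spike is therefore found with probability at most $\frac12+2\,\mathbf Em_B/|B|$.

Given the transcript, the signs of the missed spikes remain independent and uniform. The average risk is thus at least
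$$
\frac1{(LN)^2}\sum_B\delta_B^2\Big(\frac12-\frac{2\,\mathbf Em_B}{|B|}\Big)\ge\frac1{(LN)^2}\cdot\frac LN\Big(\frac{LN}2-2m\Big)\ge\frac1{4N^2}.
$$
Since $1/N\ge L/(64m)$, this proves the bound. ∎

### B.3 Proofs of Theorem 4.6 and Corollary 4.7

**Upper bounds.** Lemmas 4.1 and 4.2 give, for the budget $2\sum_jk_j$, a squared error of at most
$$
\sum_{j<J}2^{-j}\frac{v^*_{k_j}}{k_j}+2^{-J}v_1.
$$
Taking all $k_j=k$ proves the last claim of the theorem.

For the other upper bound, let $\Phi=\max_{k\le m}(k/m)^\alpha v_k^*/k$. By (3), $v^*_{k_j}/k_j\le C_\alpha2^{j/2}\Phi$ and $v_1\le C_\alpha2^{J/2}\Phi$. The sum is then at most $C_\alpha\Phi$.

**Lower bound.** Large leave-one-out variances need not make a given sum uncertain, because the errors may cancel. We show that such cancellation is exponentially unlikely under random weights.

**Lemma B.3.** Let $\Sigma$ be a positive semidefinite $N\times N$ matrix, let $T\subseteq[N]$, and let $u>0$. Suppose that $a^\top\Sigma a\ge u\,a_i^2$ for all $a\in\mathbb R^N$ and $i\in T$. If $q$ is uniform on $\{1,2\}^N$, then
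$$
\mathbf P\big(q^\top\Sigma q\le u|T|/16\big)\le2^{-|T|/6}.
$$

*Proof.* For $i\in T$, the hypothesis gives a vector $b_i$ with $\|b_i\|^2\le1/u$ and $a_i=\langle b_i,\Sigma^{1/2}a\rangle$ for all $a$.

Suppose that the vectors $q$ in the event shatter a set $T'\subseteq T$. By averaging, there are signs $\sigma_i$ with $\|\sum_{i\in T'}\sigma_ib_i\|^2\le|T'|/u$. Choose $q,q'$ in the event with $q-q'=\sigma$ on $T'$. Then
$$
|T'|=\Big\langle\sum_{i\in T'}\sigma_ib_i,\ \Sigma^{1/2}(q-q')\Big\rangle\le\tfrac12\sqrt{|T'|\,|T|}.
$$
Hence $|T'|\le|T|/4$. Apply (F6) to the restrictions of these vectors to $T$. ∎

Fix $N\ge1000m$, points $z_1,\dots,z_N$ and a prior $\pi$. Draw $q$ uniformly from $\{1,2\}^N$, independently of $f\sim\pi$. Let the dataset contain $q_i$ copies of $z_i$, and fix any method for each $q$.

Let $S\subseteq[N]$ be the set of evaluated indices, and write $f_S$ for the observed values. The number of possible sets $S$ is at most $(eN/m)^m$, and
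$$
(eN/m)^m\,2^{-N/48}\le2^{-9}.\tag{8}
$$

*Adaptive case.* Let $v=\operatorname{med}V_\iota$, which we may assume positive. Given $q$, the seed and the transcript, $f$ has law $\pi(\cdot\mid f_S)$. Let $\Sigma_{S,f}$ be the covariance of $(f(z_i))_i$ under this law. The dataset has at most $2N$ points, so the average risk is at least
$$
\mathbf E\big[q^\top\Sigma_{S,f}\,q\big]/(2N)^2.
$$

Put $p_i=\pi(V_i\ge v\mid f_S)$. For $i\notin S$, the law of total variance gives
$$
a^\top\Sigma_{S,f}\,a\ge a_i^2\,\mathbf E[V_i\mid f_S]\ge a_i^2\,v\,p_i.
$$

Call a pair $(S,f)$ *uncertain* if $\frac1N\sum_ip_i\ge1/4$. For the pair produced by the method, this average has expectation $\mathbf P(V_\iota\ge v)\ge1/2$. That pair is therefore uncertain with probability at least $1/3$.

For an uncertain pair, at least $N/7$ indices have $p_i\ge1/8$, and at least $N/8$ of them lie outside $S$. Lemma B.3 applies to these indices with $u=v/8$.

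Now fix $f$ and take a union bound over all sets $S$ of size at most $m$. By (8), with probability at least $1-2^{-9}$ over $q$, *every* uncertain pair $(S,f)$ satisfies
$$
q^\top\Sigma_{S,f}\,q\ge vN/1024.
$$
This inequality thus holds for the method's own pair with probability at least $1/4$. The average risk is at least $2^{-14}v/N$.

*Non-adaptive case.* Let $v=\operatorname{med}\mathbf E[V_\iota\mid\iota]$, again assumed positive. Since $(q,S)$ is independent of $f$, we may replace $\Sigma_{S,f}$ by its average over $f$. For every $S$, Lemma B.3 applies with $u=v$ to
$$
T=\{i\notin S:\mathbf EV_i\ge v\},
$$
which has at least $N/8$ elements. The same union bound gives the same conclusion.

In both cases, some $q$ and some $f$ have risk at least the average. Taking the supremum over $z$ and $\pi$ proves Theorem 4.6. ∎

**Proof of Corollary 4.7.** One direction follows from $\mathcal E^*_{2m}\le\mathcal A^*_m/\sqrt m$.

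Conversely, if $\mathcal E_m^*=O(m^{-1/2-\beta})$, Theorem 4.6 gives $v_k^*=O(k^{-2\beta})$. By the conditioning used in Lemma 4.2, the vector $g$ of Section 2.1 has average loss at most
$$
\sum_{j<J}2^{-j}v^*_{k_j}+2^{-J}v_1.
$$
By (3) with $\alpha=2\beta$, this is $O(m^{-2\beta})$. Lemma 4.1 concludes. ∎

### B.4 Proof of Theorem 4.8

Take $N\ge4k$ points and a prior with $u=\operatorname{med}\mathbf E[V_\iota\mid\iota]>0$. At least $2k$ indices satisfy $\mathbf EV_i\ge u$. Put $W=u\sqrt k$. One of the following two cases occurs.

**Case 1: for $k$ of these indices, $V_i>W$ with positive probability.** For each such $i$, two members of $\mathcal F$ agree at all the other points and differ by at least $2\sqrt W$ at $z_i$. By convexity and symmetry, there is $h_i\in\mathcal F$ with $h_i(z_l)=\sqrt W\,\mathbf 1\{l=i\}$.

Keep these $k$ points. Give mass $1/2$ to the zero function and mass $1/(4k)$ to each $\pm h_i$. When $f=0$, every leave-one-out variance equals $W/(k+1)$. Hence $v_k^{\rm ad}\ge u/(2\sqrt k)$.

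**Case 2: for $k$ of these indices, $V_i\le W$ almost surely.** Keep these $k$ points. Let $\bar f\in\mathcal F$ be the average of $r=\lceil16\sqrt k\rceil$ independent draws from the prior, and let $Y_i$ be the sum of their original variances $V_i$.

Then $\mathbf EY_i\ge ru$ and $\operatorname{Var}Y_i\le W\,\mathbf EY_i$. Chebyshev's inequality gives $\mathbf P(Y_i<ru/2)\le1/4$.

Let $\mathcal G_i$ be generated by the values of $\bar f$ at the other $k-1$ points. The law of total variance gives
$$
\operatorname{Var}\big(\bar f(z_i)\mid\mathcal G_i\big)\ge r^{-2}\,\mathbf E[Y_i\mid\mathcal G_i].
$$
By Markov's inequality, $\mathbf P(Y_i<ru/2\mid\mathcal G_i)\le1/2$ with probability at least $1/2$. On that event, the right side is at least $u/(4r)$. Hence $v_k^{\rm ad}\ge u/(68\sqrt k)$.

This proves the inequality. The statement about rates follows from Theorem 4.6.

**Sharpness.** For each $j\ge1$, let level $j$ of the domain consist of $2^j$ blocks of $2^j$ points. Let $\mathcal F$ consist of all $f$ such that
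$$
\sum_{B\text{ at level }j}\ \max_B|f|\le4^{-j}\qquad\text{for every }j.
$$
Take as dataset the level with $2m\le4^j<8m$. Then (7), rescaled, gives $\mathcal E_m^{\rm non}\ge c\,m^{-7/4}$.

To bound $v_k^{\rm ad}$, fix $k$ points and a prior. Repeated points have $V_i=0$. The levels with $4^j\le k/16$ contain at most $k/12$ points. Let $T$ be the set of indices of unrepeated points at the other levels.

For $i\in T$, let $M_i$ be the largest $|f(z_l)|$ over the other chosen points in the block of $z_i$, or zero if there are none. Put $Y_i=f(z_i)^2\,\mathbf 1\{|f(z_i)|>M_i\}$. Then
$$
V_i\le M_i^2+\mathbf E\big[Y_i\mid f(z_l),\ l\ne i\big].
$$
At most one $Y_i$ in each block is nonzero. Therefore
$$
\sum_{i\in T}M_i\le\sum_{4^j>k/16}2^{-j}\le\frac8{\sqrt k},\qquad\sum_{i\in T}Y_i\le\sum_{4^j>k/16}16^{-j}\le\frac{280}{k^2}.
$$
Two applications of Markov's inequality give
$$
\mathbf P\big(V_\iota>Ck^{-3}\big)\le\tfrac1{12}+\tfrac18+\tfrac18<\tfrac12.
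$$
Thus $v_k^{\rm ad}\le Ck^{-3}$, and Theorem 4.6 yields $\mathcal E_m^{\rm ad}=O(m^{-2})$. ∎

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chatalic, A., Schreuder, N., De Vito, E. and Rosasco, L. (2023). Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548.
- Cohn, D., Atlas, L. and Ladner, R. (1994). Improving generalization with active learning. *Machine Learning* 15.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR* 16.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.
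- Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. *J. Complexity*.
- Karvonen, T. and Santin, G. (2026). Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.
- Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.
- Krieg, D., Novak, E. and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *JRSS B* 79.
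- Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.
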